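# Monitoring Link Faults in Nonlinear Diffusively-Coupled Networks by Linear Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-agent system that loses communication links should notice the loss, locate it, and recover its control goal. Sharf and Zelazo studied this task for networks of maximal equilibrium-independent passive (MEIP) systems, given a feasible target output and a convergence assertion algorithm. They proved that a 2-connected graph allows the detection of any set of faults that spares at least one link, and that a $\kappa$-connected graph allows the isolation of $\kappa-2$ faults. We give a short elementary proof under the same standing assumptions. At the target output, the steady-state equation is linear in the edge biases, so faults can hide only on finitely many proper affine subspaces. Isolation then takes one pass through a list of biases. The proof uses no derivatives of the steady-state relations, and it isolates $\kappa-1$ faults in a $\kappa$-edge-connected graph, which is optimal in general.

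## I. Introduction

Multi-agent systems depend on their communication links, and the loss of a few links can move the whole group to a wrong steady-state. Fault detection and isolation (FDI) asks for protocols that discover such losses during the run and remove their effect.

For linear agents, link failures have been studied through jumps in output derivatives [6], through their effect on consensus [7], and through the discernibility of network topologies [8]. For nonlinear agents, a useful framework is maximal equilibrium-independent passivity [2], which describes the limit of a network by a static equation. It has been applied to synthesis [3], [4], and to network identification by random constant inputs [5].

Sharf and Zelazo [1] brought this framework to FDI by adding random constant biases to the edge controllers. They assume a *convergence assertion algorithm*, that is, an on-line test of a conjectured limit. For a feasible target, their main result [1, Theorems 6 and 8] has two parts. If the graph is 2-connected, any loss of links short of all of them is detected. If it is $\kappa$-connected with $\kappa\ge3$, up to $\kappa-2$ faults are isolated. Their proof, the only one we know of, builds manifolds of steady-states by the implicit function theorem, transfers the probability measure to them, and compares tangent spaces. This yields two genericity theorems, which are combined with a synthesis theorem in a protocol with two alternating phases.

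We prove both parts, under the same standing assumptions, from three observations.

1. The biases that drive a given graph to the target form an affine space. This replaces both the manifolds and the synthesis theorem.
2. A single edge or cycle separates two of these spaces. For isolation, the cycle is a failed edge together with a surviving path.
3. Faults only accumulate, so a search through the candidate graphs, from most edges to fewest, never overtakes the true graph. This replaces the second phase and the genericity theorem it requires.

Since the surviving graph need only be connected, $(r+1)$-edge-connectivity suffices for $r$ faults, where [1] requires $(r+2)$-vertex-connectivity. We also give a short verification of the original two-phase protocol, so the theorems of [1] are recovered for the algorithms stated there. We do not revisit the constructions of convergence assertion algorithms in [1, Section VI].

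Several ingredients come from earlier work. The random biases, the use of edges and cycles as test vectors, and the 2-connected case of our cycle argument are from [1]. Random circulations were used earlier to find small cuts [9]. Trying candidates in a fixed order until one is no longer refuted is a classical device in switching adaptive control [10] and inductive inference [11]. Our contribution is the linear reduction and its combination with observations 2 and 3.

Sections II and III give the model, the problems and the assumptions. The whole proof is in Sections IV, V-A and V-B. Section V-C treats the two-phase protocol, and Section VI works out an example.

*Notations.* Let $\mathcal G=(\mathbb V,\mathbb E)$ be a simple graph with $n\ge2$ vertices and $m$ arbitrarily oriented edges. Subgraphs contain all the vertices and are identified with their edge sets. As in [1], $\mathfrak G$ is the collection of subgraphs with at least one edge. A connected graph is *2-connected* if deleting any one vertex leaves it connected. It is *$(r+1)$-edge-connected* if deleting at most $r$ edges always leaves it connected.

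We write $\mathcal E\in\mathbb R^{n\times m}$ for the incidence matrix of $\mathcal G$, and $\mathcal E_{\mathcal H}$ for the same matrix with the columns outside $\mathcal H$ set to zero. The all-ones vector is $\mathbf 1$, and $\mathbf 1_e$ is the unit vector of the edge $e$. The image of $\mathcal E_{\mathcal H}$ lies in $\mathbf 1^\perp$, and equals it when $\mathcal H$ is connected. The *signed indicator* of a cycle is $\pm1$ on its edges, according to the direction in which they are traversed, and $0$ elsewhere. It lies in $\ker\mathcal E$.

## II. MEIP Multi-Agent Systems

This section recalls the model of [1].

### A. Diffusively-Coupled Networks with Edge Biases

Each vertex $i$ carries a SISO agent $\Sigma_i$ with input $u_i$ and output $y_i$. Each edge $e$ carries a SISO controller $\Pi_e$ with input $\zeta_e$ and output $\mu_e$, and a constant bias $\mathrm w_e$. When the functioning edges form the subgraph $\mathcal K$, the loop is closed by

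$$\zeta=\mathcal E^\top y,\qquad u=-\mathcal E_{\mathcal K}(\mu+\mathrm w).\tag{1}$$

The pair $(\Pi,\mathrm w)$ is the *interaction protocol*.

Let $k_i$ and $\gamma_e$ be the sets of steady-state input-output pairs of $\Sigma_i$ and $\Pi_e$, and let $k,\gamma$ be their stacked versions. When $k^{-1}$ and $\gamma$ are functions, (1) shows that the steady-state outputs are the solutions of

$$k^{-1}(\mathrm y)+\mathcal E_{\mathcal K}\big(\gamma(\mathcal E^\top \mathrm y)+\mathrm w\big)=0.\tag{2}$$

### B. Passivity and Closed-Loop Convergence

**Definition 1** ([2]). A SISO system is *(output-strictly) MEIP* if it is (output-strictly) passive with respect to each of its steady-state input-output pairs, and these pairs form a maximal monotone relation.

**Theorem 1** ([2], [3], in the form quoted in [1, Theorem 2]). *Let the agents be MEIP and the controllers output-strictly MEIP, or conversely. On a fixed graph $\mathcal K$ with $\mathrm w=0$, the output converges to a vector $\mathrm y$ with $0\in k^{-1}(\mathrm y)+\mathcal E_{\mathcal K}\gamma(\mathcal E^\top\mathrm y)$.*

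Adding a constant to a controller's output preserves its passivity properties, so the theorem applies with any bias. It presupposes that the closed loop is well posed and has an equilibrium, which [1] takes to hold for every subgraph and bias. We make this explicit by listing the conclusion among our assumptions. Passivity plays no other role below.

## III. Problem Formulation

A *fault pattern* is a map $\varsigma:[0,\infty)\to\mathfrak G$ giving the functioning edges at each time. Faults are permanent, so $\varsigma(t)\subseteq\varsigma(s)$ for $t\ge s$. Hence $\varsigma$ is eventually constant, and we call its last value the *final graph*. Fix a target output $\mathrm y^\star\in\mathbb R^n$.

**Problem 1** (Detection). Find a protocol and a monitor with the following properties. If $\varsigma\equiv\mathcal G$, then $y(t)\to\mathrm y^\star$ and no fault is declared. Otherwise, a fault is declared in finite time.

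**Problem 2** (Isolation). Given $r<m$, find a rule for switching protocols such that $y(t)\to\mathrm y^\star$ for every fault pattern with at most $r$ failed edges.

### A. Assumptions

The following three assumptions are in force throughout.

**Assumption 1.** The relations $k_i^{-1}$ and $\gamma_e$ are continuous functions on $\mathbb R$, with $k_i^{-1}$ strictly increasing and $\gamma_e$ non-decreasing. For each fixed $\mathcal K\in\mathfrak G$ and $\mathrm w\in\mathbb R^m$, the output converges from every initial state to a solution of (2).

By Theorem 1, this covers the setting of [1, Assumption 1], where the functions are moreover $C^1$ and each $k_i^{-1}$ has a positive derivative.

**Assumption 2.** The target is *feasible*, meaning that $\mathbf 1^\top k^{-1}(\mathrm y^\star)=0$.

Summing the entries of (2) shows that no edge controllers can make an infeasible target a steady-state; see also [4, Corollary 2]. The condition is not displayed in [1], but it is needed there too, since the algorithms begin by choosing such controllers. Any target becomes feasible if the constant $\mathbf 1^\top k^{-1}(\mathrm y^\star)$ is added to the input of one agent.

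**Assumption 3.** There is an on-line algorithm $\mathscr A$ which is started at a time $s$ with a model graph $\mathcal H$, the protocol in use, and a conjectured limit $\hat{\mathrm y}$. While this protocol is kept fixed:

- **(A1)** If $\mathscr A$ never stops, then $y(t)\to\hat{\mathrm y}$.
- **(A2)** If the model network converges to $\hat{\mathrm y}$ and $\varsigma\equiv\mathcal H$ on $[s,t]$, then $\mathscr A$ does not stop during $[s,t]$.

Both properties follow from [1, Assumption 4], under which $\mathscr A$ stops exactly when the network fails to converge to $\hat{\mathrm y}$. For (A2), note that the measurements up to time $t$ agree with those of a run in which the graph stays $\mathcal H$ forever.

## IV. Asymptotic Differentiation by Affine Spaces

In this section we find biases that send one graph to $\mathrm y^\star$ and its competitors elsewhere. For $\mathcal K\in\mathfrak G$, define

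$$W_{\mathcal K}=\Big\{\mathrm w\in\mathbb R^m:\ \mathcal E_{\mathcal K}\big(\gamma(\mathcal E^\top\mathrm y^\star)+\mathrm w\big)=-k^{-1}(\mathrm y^\star)\Big\}.\tag{3}$$

The nonlinearities are evaluated only at the target, so (3) is a system of linear equations in $\mathrm w$.

**Proposition 1.** *Equation (2) has a unique solution $\mathrm y_{\mathcal K}(\mathrm w)$, which equals $\mathrm y^\star$ if and only if $\mathrm w\in W_{\mathcal K}$. If $\mathcal K$ is connected, then $W_{\mathcal K}$ is a translate of $\ker\mathcal E_{\mathcal K}$, and in particular is nonempty.*

*Proof.* A solution exists by Assumption 1. Let $\mathrm y,\mathrm y'$ be two solutions, and put $\zeta=\mathcal E^\top\mathrm y$ and $\zeta'=\mathcal E^\top\mathrm y'$. Subtracting their equations and multiplying by $(\mathrm y-\mathrm y')^\top$ gives

$$\sum_{i\in\mathbb V}(\mathrm y_i-\mathrm y_i')\big(k_i^{-1}(\mathrm y_i)-k_i^{-1}(\mathrm y_i')\big)+\sum_{e\in\mathcal K}(\zeta_e-\zeta_e')\big(\gamma_e(\zeta_e)-\gamma_e(\zeta_e')\big)=0.$$

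Every term is non-negative and each $k_i^{-1}$ is strictly increasing, so $\mathrm y=\mathrm y'$. The equivalence holds because (3) is (2) evaluated at $\mathrm y^\star$. If $\mathcal K$ is connected, the image of $\mathcal E_{\mathcal K}$ is $\mathbf 1^\perp$, so (3) is solvable by Assumption 2. ∎

Consequently, in any run with final graph $\mathcal K$ whose protocol is eventually $(\Pi,\mathrm w)$,

$$y(t)\to\mathrm y^\star\quad\Longleftrightarrow\quad \mathrm w\in W_{\mathcal K}.\tag{4}$$

**Lemma 1.** *Let $\mathcal H\ne\mathcal K$ be graphs in $\mathfrak G$. If $\mathcal K$ is connected or $\mathcal H$ is 2-connected, there is a vector $v$ with $\mathcal E_{\mathcal H}v=0$ and $\mathcal E_{\mathcal K}v\ne0$.*

*Proof.* If $\mathcal K$ has an edge $e\notin\mathcal H$, take $v=\mathbf 1_e$. Otherwise $\mathcal K\subsetneq\mathcal H$, and it suffices to find a cycle in $\mathcal H$ with edges both inside and outside $\mathcal K$. Indeed, its signed indicator $v$ satisfies $\mathcal E_{\mathcal H}v=0$, while $\mathcal E_{\mathcal K}v$ has the entry $\pm1$ at a vertex where the cycle leaves $\mathcal K$.

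If $\mathcal K$ is connected, take any edge of $\mathcal H\setminus\mathcal K$ and join its ends by a path in $\mathcal K$.

If $\mathcal H$ is 2-connected, then it is connected, so some vertex $i$ meets both an edge $\{i,a\}\in\mathcal K$ and an edge $\{i,b\}\in\mathcal H\setminus\mathcal K$. Join $a$ to $b$ by a path in $\mathcal H$ that avoids $i$. ∎

A *random point* of an affine space will mean a sample from any distribution that is absolutely continuous with respect to Lebesgue measure on that space.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $\mathcal H$ be connected, and let $\mathrm w$ be a random point of $W_{\mathcal H}$. With probability 1, $\mathrm w\notin W_{\mathcal K}$ for every connected $\mathcal K\ne\mathcal H$. If $\mathcal H$ is 2-connected, the same holds for every $\mathcal K\in\mathfrak G\setminus\{\mathcal H\}$.*

*Proof.* Fix $\mathcal K$ and take $v$ from Lemma 1. For $\mathrm w_0\in W_{\mathcal H}$, the points $\mathrm w_0$ and $\mathrm w_0+v$ both lie in $W_{\mathcal H}$, but cannot both lie in $W_{\mathcal K}$. Thus $W_{\mathcal H}\cap W_{\mathcal K}$ is empty or a proper affine subspace of $W_{\mathcal H}$, and has probability zero. There are finitely many graphs $\mathcal K$. ∎

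**Remark 1.** The choice $\mathrm y^\star=\mathrm y_{\mathcal H}(0)$ gives $W_{\mathcal H}=\ker\mathcal E_{\mathcal H}$. The 2-connected case is then the edge-indication theorem [1, Theorem 5].

## V. Monitoring Network Faults

We now solve the two problems. In each theorem, the event of probability 1 depends only on the biases. The conclusion therefore holds for all initial states and all admissible fault patterns at once, even those chosen by an adversary who knows the biases.

### A. Detecting Faults

**Theorem 3** (Detection). *Suppose Assumptions 1–3 hold and $\mathcal G$ is 2-connected. Run the protocol $(\Pi,\mathrm w)$, where $\mathrm w$ is a random point of $W_{\mathcal G}$. Run $\mathscr A$ with model $\mathcal G$ and limit $\mathrm y^\star$, and declare a fault if it stops. With probability 1, this solves Problem 1.*

*Proof.* Without faults, $y(t)\to\mathrm y^\star$ by (4), and $\mathscr A$ never stops by (A2). Otherwise the final graph is some $\mathcal K\in\mathfrak G\setminus\{\mathcal G\}$, and $\mathrm w\notin W_{\mathcal K}$ by Theorem 2. Then $y(t)\not\to\mathrm y^\star$ by (4), so $\mathscr A$ stops by (A1). ∎

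Algorithm 1 of [1] is the special case in which the controllers satisfy $0\in W_{\mathcal G}$ and $\mathrm w$ is Gaussian. Thus Theorem 3 contains [1, Theorem 6].

### B. Isolating Faults

List the subgraphs that miss at most $r$ edges as $\mathcal H_1=\mathcal G,\mathcal H_2,\dots,\mathcal H_N$, in order of non-increasing number of edges.

> **Algorithm 1: Fault Isolation in One Pass**
>
> 1. For each $j$, choose a random point $\mathrm w^j$ of $W_{\mathcal H_j}$.
> 2. For $j=1,2,\dots$, perform *test $j$*: apply the protocol $(\Pi,\mathrm w^j)$, and run $\mathscr A$ with model $\mathcal H_j$ and limit $\mathrm y^\star$ until it stops.

**Theorem 4** (Isolation). *Suppose Assumptions 1–3 hold and $\mathcal G$ is $(r+1)$-edge-connected. With probability 1, Algorithm 1 solves Problem 2. Moreover, for every pattern of at most $r$ faults, some test $j\le N$ runs forever, and $\mathcal H_j$ is the final graph.*

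*Proof.* Every $\mathcal H_j$ is connected, so step 1 is possible by Proposition 1. Write $\varsigma(t)=\mathcal H_{\iota(t)}$. The index $\iota$ is non-decreasing, since each fault lowers the number of edges.

We claim that $\iota\ge j$ when test $j$ starts. This is clear for $j=1$. Suppose it holds for test $j$, and that this test stops at time $t$. By (A2), $\iota$ was not identically $j$ during the test. Hence $\iota(t)\ge j+1$, which proves the claim for the next test.

As $\iota\le N$, some test $j\le N$ never stops, and $y(t)\to\mathrm y^\star$ by (A1). By (4), the final graph $\mathcal K$ satisfies $\mathrm w^j\in W_{\mathcal K}$. Since $\mathcal K$ is connected, Theorem 2 gives $\mathcal K=\mathcal H_j$. ∎

In a $\kappa$-connected graph, any two vertices are joined by $\kappa$ internally disjoint paths, and $\kappa-1$ edges cannot meet them all. Theorem 4 therefore isolates $\kappa-1$ faults in such a graph, one more than [1, Theorem 8]. This completes the proof of the main result.

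**Remark 2** (Optimality). No weaker condition on the graph works for all agents and feasible targets. Suppose that deleting at most $r$ edges disconnects $\mathcal G$, and let $S$ be the vertex set of one resulting component. Take the agents $\dot y_i=-y_i+u_i$ and a target with $\mathbf 1^\top\mathrm y^\star=0$ and $\sum_{i\in S}\mathrm y_i^\star\neq0$. After these edges fail, $\sum_{i\in S}u_i=0$ under every protocol. Hence $\sum_{i\in S}y_i(t)\to0$, and the target is missed.

### C. The Two-Phase Protocol

Algorithm 1 may reject $N-1$ candidates in succession, whereas Algorithms 5 and 6 of [1] test candidates in parallel. We now verify those algorithms as well. Nothing above depends on this subsection.

The protocol has two kinds of phases, and begins in a stable phase with $j=1$.

- A *stable phase* is test $j$ of Algorithm 1. If it ends, an exploratory phase begins. In [1] the controllers also depend on $j$. This is harmless, as Theorem 2 applies to any controllers satisfying Assumption 1.
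- An *exploratory phase* applies $(\Pi,\mathrm w)$, where $\mathrm w$ is a random point of $\mathbb R^m$ chosen in advance. For each $\ell\le N$, it runs a copy of $\mathscr A$ with model $\mathcal H_\ell$ and limit $\mathrm y_{\mathcal H_\ell}(\mathrm w)$. It ends when at most one copy is still running. If copy $\ell$ remains, a stable phase with $j=\ell$ follows. If none remains, a new exploratory phase follows.

We need the following fact, which is [1, Theorem 4].

**Proposition 2.** *Under Assumption 1, if $\mathrm w$ is a random point of $\mathbb R^m$, then the vectors $\mathrm y_{\mathcal K}(\mathrm w)$, $\mathcal K\in\mathfrak G$, are pairwise distinct with probability 1.*

*Proof.* Take two distinct graphs, named so that there is an edge $e\in\mathcal K\setminus\mathcal H$. Let $Z=\{\mathrm w:\mathrm y_{\mathcal H}(\mathrm w)=\mathrm y_{\mathcal K}(\mathrm w)\}$. This is the projection of a closed set of pairs $(\mathrm y,\mathrm w)$, so it is $\sigma$-compact and hence measurable.

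Fix all coordinates of $\mathrm w$ except $\mathrm w_e$. This fixes $\mathrm y_{\mathcal H}(\mathrm w)$. At that output, equation (2) for $\mathcal K$ is linear in $\mathrm w_e$ with coefficient $\mathcal E\mathbf 1_e\ne0$, so it holds for at most one value of $\mathrm w_e$. By Fubini's theorem, $Z$ has measure zero. ∎

**Theorem 5.** *Under the hypotheses of Theorem 4, the two-phase protocol solves Problem 2 with probability 1, and it settles in the stable phase of the final graph.*

*Proof.* Split time into at most $r+1$ intervals on which $\varsigma$ is constant. By (A2), an exploratory phase that starts and ends in one interval selects the true graph, and the following stable phase cannot end in that interval. So at most one exploratory phase starts in each interval. There are therefore finitely many phases, and the last one runs forever.

The last phase is not exploratory, for then two copies of $\mathscr A$ would never stop, and (A1) and Proposition 2 would give $y(t)$ two different limits. It is thus a test that never stops, and the last paragraph of the proof of Theorem 4 applies. ∎

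## VI. Case Study: A Ring of Agents

Let $\mathcal G$ be a ring on $n\ge3$ vertices, oriented cyclically so that $\mathcal E\mathbf 1=0$. The ring is only 2-connected, so [1, Theorem 8] does not apply, while Theorem 4 isolates one fault. Here the biases can be written down explicitly.

Put $z=\gamma(\mathcal E^\top\mathrm y^\star)+\mathrm w$ and $b=-k^{-1}(\mathrm y^\star)$, so that (3) reads $\mathcal E_{\mathcal K}z=b$. Fix a solution $z^0$ of $\mathcal Ez^0=b$.

For the candidate $\mathcal G$, take $z=z^0+c\mathbf 1$, with $c$ chosen so that no entry vanishes. The residual $\mathcal E_{\mathcal K}z-b$ is zero for $\mathcal K=\mathcal G$, and equals $-z_f\mathcal E\mathbf 1_f\ne0$ for $\mathcal K=\mathcal G-f$.

For the candidate $\mathcal G-e$, take $z=z^0-z^0_e\mathbf 1+\mathbf 1_e$. The residual is $\mathcal E\mathbf 1_e$ for $\mathcal K=\mathcal G$, and $\mathcal E\mathbf 1_e-z_f\mathcal E\mathbf 1_f$ for $\mathcal K=\mathcal G-f$. Since $z_e=1$ and any two columns of $\mathcal E$ are linearly independent, it vanishes exactly for $\mathcal K=\mathcal G-e$.

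Each bias thus brings the network to $\mathrm y^\star$ on its own candidate graph and on no other, which is all that the proof of Theorem 4 needs from the biases.

## VII. Conclusion

For a feasible target, and given a convergence assertion algorithm, the detection and isolation guarantees of [1] follow from a linear equation, a cycle, and an ordered search. The same argument shows that $(r+1)$-edge-connectivity is the exact graph condition for isolating $r$ faults over this class of networks. As in [1], the number of candidate graphs grows like $m^r$ for fixed $r$, and the time needed to reject one depends on $\mathscr A$. Bounding that time under noisy measurements is a natural next step.

## References

[1] M. Sharf and D. Zelazo, "Monitoring link faults in nonlinear diffusively-coupled networks," arXiv:1908.03588.

[2] M. Bürger, D. Zelazo, and F. Allgöwer, "Duality and network theory in passivity-based cooperative control," *Automatica*, vol. 50, 2014; arXiv:1301.3676.

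[3] M. Sharf and D. Zelazo, "A network optimization approach to cooperative control synthesis," *IEEE Control Systems Letters*, vol. 1, 2017.

[4] M. Sharf and D. Zelazo, "Analysis and synthesis of MIMO multi-agent systems using network optimization," arXiv:1711.04287.

[5] M. Sharf and D. Zelazo, "Network identification: A passivity and network optimization approach," arXiv:1807.06841.

[6] M. A. Rahimian and V. M. Preciado, "Detection and isolation of failures in directed networks of LTI systems," arXiv:1408.3164.

[7] M. E. Valcher and G. Parlangeli, "On the effects of communication failures in a multi-agent consensus network," in *Proc. ICSTCC*, 2019.

[8] G. Fattore and M. E. Valcher, "On the discernibility of topology changes in networked LTI systems," arXiv:2610.33304.

[9] D. Pritchard and R. Thurimella, "Fast computation of small cuts via cycle space sampling," arXiv:cs/0702113.

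[10] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Transactions on Automatic Control*, vol. 31, 1986.

[11] E. M. Gold, "Language identification in the limit," *Information and Control*, vol. 10, 1967.
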